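\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{convention}{Conventions}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\GF}{\mathrm{GF}}

\begin{document}
\sloppy

\title{On Subfield Chains and the Base Field of\\ Generic Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code on a single-source acyclic network is generic if the message can be decoded from every set of edges whose maximum flow allows it. For one family of networks, Sun, Li and Li showed that the existence of a generic linear code is governed by the multiplicative subgroups of the base field. This paper treats generic codes on \emph{all} such networks. We attach to a network a number $\nu$, defined by three explicit types of minors of its matroid, and prove that i) a generic code, linear or not, needs an alphabet of size at least $\nu-1$, and ii) a generic scalar linear code exists over every finite field that has a chain of subfields of length $h$, where $h$ is very large but depends on $\nu$ alone. Hence a generic code over one alphabet of size $q$ yields generic linear codes in \emph{every} characteristic, with an extension degree that depends only on $q$. Both bounds also hold for representations of arbitrary gammoids. Subfield chains are necessary in general: for all $h$ and $m$ we construct a network that, among fields of size at most $m$, has a generic linear code over GF($p^k$) exactly when $k$ has at least $h$ prime factors, counted with multiplicity.
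\end{abstract}

\section{Introduction}
Let a source send $\omega$ data symbols through an acyclic network with edges of unit capacity. A linear network code (LNC) is \emph{generic} if the coding vectors of every set of edges are as independent as the maximum flow to that set permits. Li, Yeung and Cai \cite{LYC} introduced generic LNCs to prove the fundamental theorem of linear network coding; see \cite{TYHC} for equivalent definitions. Such a code solves the multicast problem in which a receiver is attached to every set of $\omega$ edges with maximum flow $\omega$. It exists over every large enough field, but the known general bounds on the field size, such as those of order $\binom{|E|}{\omega-1}$ for a network with edge set $E$, grow with the network.

Below these bounds, the size of a field does not decide whether a code exists. Sun, Yin, Li and Long \cite{SYLL} found multicast networks that are linearly solvable over one field and not over a larger one. Sun, Li and Li \cite{SLL} explained these examples by an exact formula for a family $\mathcal{N}_{\omega,\mathbf{d}}$ of ring-shaped networks, in terms of the subgroup orders of $\GF(q)^\times$. Solving $\mathcal{N}_{\omega,\mathbf{d}}$ amounts to finding a generic LNC on its first four layers. They asked for conditions that match topology with field structure on more general networks. They also asked whether linear solvability can be lost in passing to a larger field of the same odd characteristic. Later work showed that vector linear codes can need smaller alphabets than scalar ones \cite{Vector,EW}.

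A generic LNC is a representation of the network matroid \cite{SHL}, which is a gammoid. In matroid theory, free swirls and free spikes are known to be sensitive to multiplicative and additive subgroups, respectively \cite{OVW}. Geelen and Whittle \cite{GW} analyzed matroids without large lines, duals of lines and free spikes, in order to bound the number of inequivalent representations. Extension fields have been used to represent special transversal matroids \cite{BPWX,Padro}, with degrees that grow with rank parameters. As far as we know, it was open which families of networks admit generic codes over one fixed field, and whether the answer depends on the characteristic or on linearity. We settle both questions, as follows.

\begin{itemize}
\item In Sec.~\ref{Sec:Obstructions}, we define a topological parameter $\nu$ and show that every generic code has alphabet size at least $\nu-1$.
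\item In Sec.~\ref{Sec:Criterion}, we prove a converse. A generic LNC exists over every finite field with a chain of subfields that is long enough in terms of $\nu$. The source dimension and the numbers of nodes and edges play no role. Thus a generic code over any one alphabet can be traded for a linear one of bounded extension degree in any characteristic. The theorem covers all gammoids. For general matroids such a transfer fails already for the Fano plane.
\item In Sec.~\ref{Sec:Construction}, we construct networks whose generic solvability, over the fields up to any prescribed size, is determined exactly by the length of the longest subfield chain. It follows that this length is the right measure of a ``sufficiently large'' field, when the guarantee must be independent of the network size. The construction also answers the odd characteristic question of \cite{SLL}.
\end{itemize}

These results concern generic codes, and we claim no analogous upper bound for an arbitrary set of receivers. The required chain length comes from the matroid grid theorem \cite{GGW} and pigeonhole arguments, and we do not try to estimate it.

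\section{Topological Obstructions to Generic Network Coding}
\label{Sec:Obstructions}
\begin{convention}
A \emph{network} is a finite directed acyclic multigraph with a unique source. The $\omega$ edges leaving the source carry the $\omega$ message symbols. For a set $B$ of edges, $r(B)$ is the maximum number of edge-disjoint paths that start at the source and end with edges of $B$. This is the rank function of the \emph{network matroid} \cite{SHL}.

A code over an alphabet of size $q\ge2$ puts on each other edge a function of the symbols entering its tail. It is \emph{generic} if every set $B$ of $\omega$ edges with $r(B)=\omega$ determines the message. The \emph{saturation} of a network is obtained by inserting a node in every edge and attaching a receiver to every set of $\omega$ inserted nodes with maximum flow $\omega$. This multicast network has a (linear) solution exactly when the original network has a generic (linear) code.

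An LNC is generic exactly when its coding vectors represent the network matroid. Conversely, every representation gives an LNC, because each edge not leaving the source is spanned in the matroid by the edges entering its tail. The LNC whose coefficients are independent indeterminates is generic \cite{KM}.

We follow \cite{Oxley} for matroids. A \emph{gammoid} is a minor of a transversal matroid. Network matroids are gammoids. Gammoids are closed under minors and duality, are representable over $\mathbb{R}$, and have no $M(K_4)$ minor.

For a finite field $F$, let $\ell(F)$ be the largest $h$ for which there are subfields $F_0\subsetneq F_1\subsetneq\cdots\subsetneq F_h=F$. Thus $\ell(\GF(p^k))$ is the number of prime factors of $k$, counted with multiplicity.
\end{convention}

In the first four layers of $\mathcal{N}_{\omega,\mathbf{d}}$, each coding vector has at most two nonzero entries. The conditions of \cite[Lemma~1]{SLL} say that no cycle of such vectors is dependent, which is to say that the code on these layers is generic.

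\begin{definition}
For $n\ge3$, let $Z_n$ be the matroid of the $2n+1$ real vectors
\[
a,\qquad z_j,\qquad z_j'=z_j+a\qquad(1\le j\le n),
\]
where $z_1+\cdots+z_n=0$ is the only linear relation among $a,z_1,\dots,z_n$. For a matroid $M$, let $\nu(M)$ be the largest $n\ge3$ such that $M$ has a minor isomorphic to $U_{2,n}$, $U_{n-2,n}$ or $Z_n$. Put $\nu(M)=2$ if there is none. The parameter $\nu$ of a network is that of its network matroid.
\end{definition}

The uniform matroids $U_{2,n}$ and $U_{n-2,n}$ correspond to combination networks. The matroid $Z_n$ is a spike with a single dependent transversal. If $z_j'$ is replaced by $z_j+c_ja$ with $c_j\ne0$, the resulting matroid depends only on which subset sums of the $c_j$ vanish. In particular, it is still $Z_n$ when all $c_j$ have the same sign.

\begin{proposition}\label{prop:lower}
If a network has a generic code over an alphabet of size $q$, then $\nu\le q+1$. The same bound holds for a matroid representable over $\GF(q)$.
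\begin{proof}
Consider the words formed by the symbols on all edges. On a set $B$ they take at most $q^{r(B)}$ values, by Menger's theorem. They take at least that many, because an independent set extends to a basis. So they form an almost affine code with the given matroid, as does the row space of a representing matrix. By puncturing and shortening, every minor has an almost affine code over the same alphabet \cite{SA}.

For $U_{2,n}$ there are $q^2$ words, and any two agree in at most one place. Counting those that agree somewhere with a fixed word gives $1+n(q-1)\le q^2$. For $U_{n-2,n}$ there are $q^{n-2}$ words at mutual distance at least 3, and sphere packing gives the same inequality. In both cases $n\le q+1$.

For $Z_n$, the symbols at $a,z_1,\dots,z_{n-1}$ are arbitrary, and $z_n=\Phi(z_1,\dots,z_{n-1})$ for some function $\Phi$. Also $z_j'=\pi_{j,a}(z_j)$, where each $\pi_{j,a}$ is a permutation. Fix two symbols $0,1$ and an $(n-1)$-tuple $\mathbf{z}^0$. For $1\le j<n$, obtain $\mathbf{z}^j$ from $\mathbf{z}^{j-1}$ by applying $\pi_{j,1}^{-1}\pi_{j,0}$ to coordinate $j$. Suppose $\Phi(\mathbf{z}^i)=\Phi(\mathbf{z}^l)$ with $i<l$. The distinct words given by $(0,\mathbf{z}^i)$ and $(1,\mathbf{z}^l)$ then agree at $z_j'$ for $i<j\le l$, and at $z_j$ for all other $j$. These $n$ elements form a basis, a contradiction. So $\Phi$ takes at least $n$ values, and $n\le q$.
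\end{proof}
\end{proposition}

\section{A Subfield Chain Criterion}
\label{Sec:Criterion}
The three types of minors above are the only obstructions to a bounded field.

\begin{theorem}\label{thm:main}
For every $n$ there is a positive integer $h(n)$ such that every gammoid $M$ with $\nu(M)<n$ is representable over every finite field $F$ with $\ell(F)\ge h(n)$. In particular, every network with $\nu<n$ has a generic LNC over every such field.
\end{theorem}

\begin{corollary}\label{cor:transfer}
A family of gammoids is representable over a common finite field if and only if $\nu$ is bounded on it. Moreover, suppose that a network has a generic code, possibly nonlinear, over an alphabet of size $q$, and put $h=h(q+2)$. Then for every prime $p$ the network has
\begin{enumerate}[a)]
\item a generic LNC over $\GF(p^k)$ whenever $k$ has at least $h$ prime factors counted with multiplicity, for example for $k=2^h$;
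\item a generic vector linear code over $\GF(p)^L$ for every $L\ge6^h$.
\end{enumerate}
\begin{proof}
The first assertion and a) follow from Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}. For b), write $L$ as a nonnegative integer combination of $2^h$ and $3^h$, and take a direct sum of codes from a).
\end{proof}
\end{corollary}

The proof of Theorem~\ref{thm:main} cuts $M$ along 3-separations into a tree of bounded pieces, represents the pieces, and glues them together. The tree can be arbitrarily deep. We show that only boundedly many gluings on any path from the root need a field extension.

Every matroid is built from 3-connected minors of itself by direct sums and 2-sums, and these operations preserve representability over a field \cite{Oxley}. So for the rest of this section and in the Appendix, $M$ is a 3-connected gammoid on a set $E$, with rank function $r$ and $\nu(M)<n$, where $n\ge4$. All constants may depend on $n$, but not on $M$.

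Fix a real representation $(f_e)_{e\in E}$, and write $\spn{X}$ for the span of the vectors of $X$. Put
\[
W_X=\spn{X}\cap\spn{E-X},\qquad \lambda(X)=\dim W_X=r(X)+r(E-X)-r(E).
\]
The function $\lambda$ is submodular and is the same for $M$ and its dual $M^*$. By 3-connectivity, $\lambda(X)\ge\min\{2,|X|,|E-X|\}$. If $C\subseteq X$ or $C\subseteq E-X$, the \emph{trace} of $C$ is $\tau_X(C)=\spn{C}\cap W_X$. For $C\subseteq X$ and $D\subseteq E-X$,
\begin{equation}\label{eq:rank}
r(C\cup D)=r(C)+r(D)-\dim\bigl(\tau_X(C)\cap\tau_X(D)\bigr).
\end{equation}

\begin{definition}
Let $\lambda(X)=2$. A \emph{point} is a one-dimensional subspace of $W_X$. It is \emph{marked} if it is the trace both of a subset of $X$ and of a subset of $E-X$. The \emph{standard} subspaces are $0$, $W_X$ and the marked points. The set $X$ is \emph{flexible} if it has one or two marked points. For flexible sets $X\subseteq X'$, we say that $X'$ \emph{controls} $X$ if $\tau_X(D)$ is standard whenever $D\subseteq E-X$ and $\tau_{X'}(D-X')$ is standard.
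\end{definition}

The next two lemmas contain the structural work. Their proofs show that a long chain of separations contains a stretch resembling a swirl-like or spike-like flower, in the sense of \cite{OSW}. Long paths of separations are also central in \cite{GW}, although we use no result of these two papers.

\begin{lemma}\label{lem:split}
For every $s$ there is $s'$ such that, for every $S\subseteq E$ with $|S|\ge s'$, some $Q\subseteq E$ satisfies $\lambda(Q)\le2$, $|S\cap Q|\ge s$ and $|S-Q|\ge s$.
\begin{proof}
See Appendix~\ref{App:split}.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:control}
There is $m_0$ such that every strictly increasing chain of $m_0$ sets with $\lambda=2$ has three consecutive members $X\subset X'\subset X''$, all flexible, such that $X''$ controls $X'$ and $X'$ controls $X$.
\begin{proof}
See Appendix~\ref{App:control}.
\end{proof}
\end{lemma}

A family of sets is \emph{laminar} if any two members are nested or disjoint. We view a laminar family of nonempty proper subsets of $E$ as a tree with the added root $E$.

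\begin{lemma}\label{lem:tree}
There are constants $b,\Delta$ such that $M$ has a laminar family $\mathcal{L}$ of flexible sets with the following properties.
\begin{enumerate}[a)]
\item Each $X\in\mathcal{L}\cup\{E\}$ is partitioned into at most $\Delta$ sets, namely its children and singletons.
\item Call a member \emph{critical} if its parent is $E$ or does not control it. Every chain in $\mathcal{L}$ has at most $b$ critical members.
\end{enumerate}
\begin{proof}
Take a maximal laminar family $\mathcal{L}_0$ of sets $X$ with $\lambda(X)=2$ and $|X|,|E-X|\ge3$. The \emph{parts} at $X\in\mathcal{L}_0\cup\{E\}$ are its children, its remaining singletons, and $E-X$ if that is nonempty. We first bound the number of parts.

If there are many, apply Lemma~\ref{lem:split} to a set of representatives of the parts. This gives $Q$ with $\lambda(Q)=2$ and at least $2n+1$ representatives on each side. Say that a part \emph{leans} to a side if it is a singleton on that side or has at least two elements there. Every part leans to some side. Moving a part $Y$ wholly to a side to which it leans preserves $\lambda\le2$. Indeed, if $|Y\cap Q|\ge2$, then
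\[
\lambda(Q\cup Y)\le\lambda(Q)+\lambda(Y)-\lambda(Q\cap Y)\le2.
\]

Suppose a part meets $Q$ but does not lean to $Q$. It meets $Q$ in one element $y$ and leans to $E-Q$, so $\lambda(Q-y)\le\lambda(Q)$. Hence $y$ is spanned by $E-Q$ in $M$ or in $M^*$. In each of these simple matroids, the elements of $Q$ spanned by $E-Q$ have rank at most 2, so there are at most $n-1$ of them. Thus at least three parts with representatives in $Q$ lean to $Q$, and likewise for $E-Q$.

Move these six parts to their sides, and every other part to a side to which it leans. Each side is now a union of at least three parts and has $\lambda=2$. One side is contained in $X$ and can be added to $\mathcal{L}_0$, a contradiction. So the number of parts is at most a constant $\Delta_0$.

Call $X\in\mathcal{L}_0$ \emph{regular} if $X$ and its parent $X^+$ are flexible and $X^+$ controls $X$. Given irregular members $X_1\subset X_2\subset\cdots$, apply Lemma~\ref{lem:control} to $X_1\subset X_1^+\subset X_3\subset X_3^+\subset\cdots$. Any three consecutive sets here include a pair $X_j,X_j^+$. So a chain has at most $b=m_0+1$ irregular members.

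Let $\mathcal{L}$ consist of the flexible members of $\mathcal{L}_0$. The discarded members are irregular, which gives a) with $\Delta=\Delta_0^{b+1}$. Critical members are irregular too, which gives b).
\end{proof}
\end{lemma}

A \emph{configuration} over a field $F$ assigns a vector over $F$ to each element of $E$. It is \emph{correct} on $B\subseteq E$ if the vectors of $B$ have rank $r(B)$. The next lemma is the usual algebraic argument for multicast \cite{KM}.

\begin{lemma}\label{lem:local}
Given $N$ subsets of $E$ and a field $F$ with $|F|>N+1$, some configuration over $F$ is correct on all of them.
\begin{proof}
Write $M=(T/H)|E$ with $T$ transversal. Represent $T$ by a matrix whose nonzero entries are distinct indeterminates over $F$. For $H$, and for each $B\cup H$ with $B$ a given set, choose a largest nonzero subdeterminant on those columns. The product of these has degree at most $N+1$ in each indeterminate, so it is nonzero at some point over $F$. Specialize there and factor out the span of $H$.
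\end{proof}
\end{lemma}

For each flexible $X$ and each marked point $\sigma$, fix $C_\sigma\subseteq X$ and $D_\sigma\subseteq E-X$ with trace $\sigma$. The \emph{inner test sets} of $X$ are $\emptyset$, $X$ and the $C_\sigma$. The \emph{outer test sets} are $\emptyset$, $E-X$ and the $D_\sigma$. There are at most four of each kind, and all have standard traces. A \emph{model} of $X$ is a configuration that is correct on $C\cup D$ for every $C\subseteq X$ and every outer test set $D$. We give $E$ the single outer test set $\emptyset$, so that a model of $E$ is a representation of $M$.

\begin{lemma}\label{lem:glue}
Let $X$ be flexible, let $Y=E-X$, and let $\mathcal{D}$ be a family of subsets of $Y$ containing $\emptyset$ and $Y$. Let $g_1$ be a model of $X$ over $F$. Let $g_2$ be a configuration over $F$ that is correct on $C\cup D$ for all inner test sets $C$ and all $D\in\mathcal{D}$. Then a configuration correct on $C\cup D$ for all $C\subseteq X$ and all $D\in\mathcal{D}$ exists
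\begin{enumerate}[a)]
\item over every proper extension of $F$;
\item over $F$ itself, if all members of $\mathcal{D}$ have standard traces.
\end{enumerate}
\begin{proof}
Write $\tau=\tau_X$, and let $W_i,\tau_i$ be the analogues of $W_X,\tau$ in $g_i$. Formula (\ref{eq:rank}) holds in any configuration, with its own ranks. So, for the pairs $(C,D)$ covered by the hypothesis on $g_i$,
\[
\dim(\tau_i(C)\cap\tau_i(D))=\dim(\tau(C)\cap\tau(D)).
\]
Taking $C=X$ or $D=Y$ shows that $\dim W_i=2$ and that all these traces have the right dimensions. For a marked point $\sigma$, put $\sigma_1=\tau_1(D_\sigma)$ and $\sigma_2=\tau_2(C_\sigma)$. For all $C\subseteq X$ and $D\in\mathcal{D}$ we get
\begin{equation}\label{eq:marks}
\tau_1(C)=\sigma_1\iff\tau(C)=\sigma,\qquad \tau_2(D)=\sigma_2\iff\tau(D)=\sigma.
\end{equation}

In a), extend scalars and choose $\xi\notin F$. In b), take $\xi=1$. Define an isomorphism $\theta:W_1\to W_2$ as follows.
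\begin{itemize}
\item Suppose two marked points $\sigma,\sigma'$ occur as traces of members of $\mathcal{D}$, and select both. By (\ref{eq:marks}), $\sigma_i\ne\sigma_i'$. Choose bases over $F$ with these points as axes, and let $\theta=\left[\begin{smallmatrix}1&0\\0&\xi\end{smallmatrix}\right]$.
\item Otherwise select one marked point $\sigma$, namely the one that occurs if there is one. Choose bases over $F$ with $\sigma_i$ as first axis, and let $\theta=\left[\begin{smallmatrix}1&\xi\\0&1\end{smallmatrix}\right]$.
\end{itemize}
Take the direct sum of the spans of $g_1(X)$ and $g_2(Y)$, and identify each $w\in W_1$ with $\theta w$. In the resulting configuration, $C\cup D$ has rank $r(C)+r(D)-\dim(\theta\tau_1(C)\cap\tau_2(D))$.

This agrees with (\ref{eq:rank}) if either trace has dimension 0 or 2, so let both be points. If $\tau(D)$ is marked, it is selected, and (\ref{eq:marks}) gives agreement. This proves b). If $\tau(D)$ is unmarked, then $\tau(C)\ne\tau(D)$. In a), the only points defined over $F$ that $\theta$ sends to points defined over $F$ are the selected ones. By (\ref{eq:marks}), $\tau_2(D)$ is not among their images, so $\theta\tau_1(C)\ne\tau_2(D)$ as well.
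\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mathcal{L},b,\Delta$ from Lemma~\ref{lem:tree}, and put $h(n)=\Delta b+\Delta+2$. Each step in a subfield chain at least squares the field size. So if $\ell(F)\ge h(n)$, then $F$ has subfields $F_0\subsetneq\cdots\subsetneq F_{\Delta b}$ with $|F_0|>4^{\Delta+1}+1$.

For $X\in\mathcal{L}\cup\{E\}$, let $d(X)\le b$ be the largest size of a chain of critical proper subsets of $X$. We prove by induction on $|X|$ that $X$ has a model over $F_{\Delta d(X)}$. The case $X=E$ is the theorem.

List the children of $X$ as $X_1,\dots,X_l$, with the critical ones first. Let $\mathcal{B}_j$ consist of the sets $B\subseteq E$ such that $B-X$ is an outer test set of $X$ and $B\cap X_i$ is an inner test set of $X_i$ for every $i>j$. Since $|\mathcal{B}_0|\le4^{\Delta+1}$, Lemma~\ref{lem:local} gives a configuration over $F_0$ that is correct on $\mathcal{B}_0$. From a configuration correct on $\mathcal{B}_{j-1}$ and a model of $X_j$, Lemma~\ref{lem:glue} with $\mathcal{D}=\{B-X_j:B\in\mathcal{B}_j\}$ gives a configuration correct on $\mathcal{B}_j$.

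The critical children, if any, have models over $F_{\Delta(d(X)-1)}$. There are at most $\Delta$ of them, so applying part a) to each keeps us within $F_{\Delta d(X)}$. Every other child $X_j$ has a model over $F_{\Delta d(X)}$ and is controlled by $X$. All members of $\mathcal{D}$ then have standard traces on $W_{X_j}$, so part b) applies and the field does not grow. The final configuration is correct on $\mathcal{B}_l$, and hence is a model of $X$.
\end{proof}

\section{Construction of Networks with Prescribed Subfield Chain Length}
\label{Sec:Construction}
We now show that the subfields in Theorem~\ref{thm:main} are needed. The networks of \cite{SLL} force a product set to lie in a union of cosets of a multiplicative subgroup. The construction below alternates products with sums, and thereby forces subfields.

We describe a network by its \emph{symbols}. Each symbol is an edge ending at a relay node of its own. A \emph{source symbol} is an edge from the source. A \emph{combination} of earlier symbols, called its inputs, is the only outgoing edge of a new node that receives an edge from the relay of each input. The edges leaving a relay are parallel in the network matroid to the edge entering it, so they can be ignored.

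\begin{algorithm}\label{alg}
Given positive integers $h$ and $m$, define \emph{modules} $T_0,\dots,T_h$. Each takes an input symbol $a$ and creates an output symbol.

\noindent\underline{\emph{Step 1}}. The module $T_0$ creates a new source symbol $x$ and outputs a combination of $a$ and $x$.

\noindent\underline{\emph{Step 2}}. For $j\ge1$, the module $T_j$ creates $m$ \emph{branches}. Each branch consists of $m$ new copies of $T_{j-1}$ in series. The first copy has input $a$, and each later copy takes the previous output as its input. Let $b_i$ be the last output of branch $i$. The module outputs a combination of $a,b_1,\dots,b_m$.

\noindent\underline{\emph{Step 3}}. The network $\mathcal{G}_{h,m}$ is $T_h$ applied to a source symbol. \hfill$\blacksquare$
\end{algorithm}

\begin{theorem}\label{thm:exact}
The network $\mathcal{G}_{h,m}$ has a generic LNC over every finite field $F$ with $\ell(F)\ge h$. If $|F|\le m$, it has a generic LNC over $F$ only if $\ell(F)\ge h$.
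\begin{proof}
Order the symbols by creation. As in \cite{LYC}, an LNC is generic if and only if
\begin{center}
$(*)$\quad a set of earlier symbols spans a combination only if it spans all its inputs.
\end{center}
Indeed, $(*)$ is a property of the matroid, it determines the matroid recursively, and it holds for the LNC with indeterminate coefficients. For a module or branch with input $a$, let $V$ be the span of $a$ and the source symbols created in it.

\emph{Sufficiency.} Take subfields $F_0\subsetneq\cdots\subsetneq F_h$ of $F$, and $\xi_j\in F_j-F_{j-1}$. Let $T_0$ output $a+x$, and let $T_j$ output $\xi_ja+b_1+\cdots+b_m$. We check $(*)$ in order of creation, so we may assume $a\ne0$.

Suppose a set $\Xi$ of earlier symbols spans the output of a module. The span of the symbols that precede the module meets $V$ in $\spn{a}$. Hence $U=\spn{\Xi}\cap V$ is spanned by earlier symbols of the module, possibly together with $a$. For $T_0$ this forces $a,x\in U$. For $T_j$, use the basis of $V$ formed by $a$ and the new source symbols. In this basis $U$, $a$ and the $b_i$ are defined over $F_{j-1}$. Since $\xi_j\notin F_{j-1}$, both $a$ and $\sum b_i$ lie in $U$. Modulo $a$, the space $V$ is the direct sum of the branch spaces, and each generator of $U$ lies in one summand. So every $b_i$ lies in $U$.

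\emph{Necessity.} We use a stabilizer argument, as in \cite{SLL}. Let $A_1,\dots,A_m$ be subsets containing $0$ of an abelian group of order at most $m$. Then $A_1+\cdots+A_m$ contains the subgroup generated by some $A_i$. This is because the partial sums, starting from $\{0\}$, cannot grow at all $m$ steps, so some $A_i$ stabilizes the preceding partial sum.

Fix a generic LNC over $F$, where $|F|\le m$. By $(*)$ and induction, the output of each module has a nonzero component on its new source symbols. So the inputs of each combination are independent, and all its coefficients are nonzero.

For a module or branch with input $a$ and output $b$, call $c\in F$ a \emph{value} if $b-ca\in\spn{\Xi}$ for some set $\Xi$ of symbols created in it with $V=\spn{a}\oplus\spn{\Xi}$. Every module has the value $0$: extend $\{b\}$ by source symbols. Taking unions of the sets $\Xi$ shows that values multiply along a branch. We prove that each copy $T$ of $T_j$ has a nonzero value, and that the ratios of its nonzero values generate a subfield $K(T)$ with $\ell(K(T))\ge j$. For $j=0$, take $\Xi=\{x\}$.

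Let $j\ge1$. In branch $i$, divide the set of nonzero values of each module by one of its members, and apply the stabilizer argument in $F^\times$. The values of the branch then include $0$ and a coset $\gamma_i\Gamma_i$, where $\Gamma_i$ is the group generated by the ratios for one of its modules. The additive span of $\Gamma_i$ is a finite subring of $F$, so it is the field $K_i$ of that module. By induction, $\ell(K_i)\ge j-1$.

Write $b=c_0a+\sum c_ib_i$ and $A_i=\{0\}\cup c_i\gamma_i\Gamma_i$. Every element of $c_0+A_1+\cdots+A_m$ is a value of $T$, witnessed by a union $\Xi$ of sets from the branches. Such a set precedes $b$ and does not span $a$, so by $(*)$ the value is nonzero. By the stabilizer argument in $(F,+)$, these nonzero values include $c_0(1+\epsilon K_i)$ for some $i$ and some $\epsilon\ne0$. As $0\notin1+\epsilon K_i$, we have $\epsilon\notin K_i$. But $K(T)$ contains $1+\epsilon K_i$, and hence both $\epsilon$ and $K_i$. So $K(T)\supsetneq K_i$, which completes the induction. Taking $j=h$ gives $\ell(F)\ge h$.
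\end{proof}
\end{theorem}

\begin{corollary}\label{cor:fields}
For a set $\mathcal{F}$ of finite fields, the following are equivalent.
\begin{enumerate}[a)]
\item For every $q$, all but finitely many $F\in\mathcal{F}$ have this property: every network with a generic code over an alphabet of size $q$ has a generic LNC over $F$.
\item For every $h$, only finitely many $F\in\mathcal{F}$ have $\ell(F)<h$.
\end{enumerate}
\begin{proof}
Corollary~\ref{cor:transfer} shows that b) implies a). If $\ell(F)<h$, then $\mathcal{G}_{h,|F|}$ has a generic LNC over $\GF(2^{2^h})$ and none over $F$. So a), with $q=2^{2^h}$, implies b).
\end{proof}
\end{corollary}

The case $h=2$ of Theorem~\ref{thm:exact} answers the problem posed in \cite[Sec.~IV]{SLL}, for all odd characteristics at once.

\begin{corollary}
For every prime $p$, the saturation of $\mathcal{G}_{2,m}$ is a multicast network that is linearly solvable over $\GF(p^4)$, but not over $\GF(p^k)$ for any prime $k$ with $p^k\le m$.
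\end{corollary}

\section{Summary}
For generic codes on single-source acyclic networks, we have matched one topological parameter with one algebraic parameter. A family of networks can be served by a bounded alphabet exactly when $\nu$ is bounded on it. This is so whether the codes are nonlinear or scalar linear, and in whichever characteristic is prescribed. A sequence of distinct finite fields eventually serves every such family exactly when the lengths of its subfield chains tend to infinity.

Two questions remain. One is the true growth of $h(n)$. The other concerns receivers attached to all full-rank subsets of a designated set of edges only. Theorem~\ref{thm:main} represents the gammoid on those edges, but we have not shown that the representation can be produced by a code on the given network.

\appendices
\section*{Appendix. Lemma Proofs}
\subsection{Linked Chains and Strands}\label{App:strands}
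A chain $X_0\subsetneq\cdots\subsetneq X_m$ of length $m\ge4$ is \emph{linked of order $k$} if $\lambda(X_i)=k$ for all $i$, and $\lambda(Z)\ge k$ whenever $X_0\subseteq Z\subseteq X_m$. By 3-connectivity, $k=\lambda(X_2)\ge2$. The \emph{segments} are $E_0=X_0$, $E_i=X_i-X_{i-1}$ for $1\le i\le m$, and $E_{m+1}=E-X_m$. Put $J=X_m-X_0$.

\emph{A normal form.} Given a basis $R$ of $M$, call its elements \emph{rows} and the others \emph{columns}, and write $f_y=\sum_{x\in R}A_{xy}f_x$. Let $A[Z,Z']$ be the submatrix with rows in $Z$ and columns in $Z'$. Then
\begin{equation}\label{eq:lambda}
\lambda(Z)=\operatorname{rank}A[Z,E-Z]+\operatorname{rank}A[E-Z,Z].
\end{equation}
We choose $R$ as in a standard proof of Tutte's linking theorem. Let $r_1,r_2$ be the rank functions of $M/E_0$ and $M/E_{m+1}$ on $J$. For $Z\subseteq J$,
\[
r_1(Z)+r_2(J-Z)=\lambda(X_0\cup Z)+r(E)-r(E_0)-r(E_{m+1}).
\]
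By the matroid intersection theorem \cite{Oxley}, some common independent set $I$ has size equal to the minimum of this expression. The minimum is attained at each $Z=X_i-X_0$, which forces $|I\cap Z|=r_1(Z)$ for these sets.

Take a basis $R_0$ of $E_0$, and extend $R_0\cup I$ to a basis $R$. Then $R\cap X_i$ spans $X_i$. So $A[E-X_i,X_i]=0$, and $A[X_i,E-X_i]$ has rank $k$. The common corner $A[E_0,E_{m+1}]$ of the latter matrices has rank $r(E_{m+1}\cup I)-|R-R_0|=k$ too. A rank factorization of the corner therefore extends to all of them. That is, there are row vectors $u_x$ for $x\in R\cap X_m$ and column vectors $v_y$ for $y\notin R\cup X_0$, of length $k$, such that
\begin{equation}\label{eq:form}
A_{xy}=\begin{cases}u_xv_y&\text{if $x$ is in an earlier segment than $y$,}\\0&\text{if $x$ is in a later segment than $y$.}\end{cases}
\end{equation}
The $u_x$ with $x\in E_0$ span $\mathbb{R}^k$, as do the $v_y$ with $y\in E_{m+1}$. The map $w_i(v)=\sum_{x\in R\cap X_i}(u_xv)f_x$ is thus an isomorphism from $\mathbb{R}^k$ onto $W_{X_i}$, and
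\begin{equation}\label{eq:column}
f_y=w_{i-1}(v_y)+\sum_{x\in R\cap E_i}A_{xy}f_x\qquad\text{for a column }y\in E_i,\ i\ge1.
\end{equation}
All of this remains true for any run of consecutive members of the chain.

\begin{lemma}\label{lem:strands}
Let $t\ge4n$ and $c=(n^k+1)^2$. Every linked chain of order $k$ that is long enough in terms of $n,k,t$ has a run of consecutive members, renamed $X_0,\dots,X_m$, of the following kind. Its segments $E_1,\dots,E_m$ are grouped into $t$ consecutive \emph{blocks}, and $J$ is partitioned into at most $c$ \emph{strands}, so that:
\begin{enumerate}[a)]
\item each strand $Q$ has nonzero vectors $u_Q,v_Q$ such that $u_x=\mu_xu_Q$ and $v_y=\eta_yv_Q$ for its rows and columns, with scalars $\mu_x,\eta_y$;
\item in each block, each strand has a row with $\mu_x\ne0$ and a column with $\eta_y\ne0$;
\item distinct strands $Q,Q'$ satisfy $u_Qv_{Q'}=0$ and $A[Q,Q']=0$.
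\end{enumerate}
\begin{proof}
A \emph{system} is a matrix of the form (\ref{eq:form}), with the two spanning conditions, that represents a minor of $M$ or $M^*$. Transposing a system and reversing the order of its segments gives a system. So does removing a row (a contraction) or a column (a deletion) in $J$.

The \emph{graph} of a segment in $J$ joins its row $x$ to its column $y$ when $A_{xy}\ne0$. Let $x_1,y_1,x_2,\dots,y_{l-1},x_l$ be an induced path in this graph with all $v_{y_j}=0$. Remove the other rows of the segment and contract the $y_j$. By (\ref{eq:column}) the $x_j$ become parallel, and we keep one of them. This \emph{shortening} replaces the $l$ rows by a linear combination of them with all coefficients nonzero, so it too gives a system.

A \emph{direction} is a nonzero vector up to scaling. Contracting all rows in $J$ turns its columns into the vectors $w_0(v_y)$. A simple matroid of rank at most $k$ with no $U_{2,n}$ minor has at most $n^k$ elements \cite{Kung}. So in any system the $v_y$ with $y\in J$ have at most $n^k$ directions. By transposition, so do the $u_x$ with $x\in J$.

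\emph{Three excluded patterns.} Let $v,v'$ be independent column vectors and $u$ a row vector. No system has any of the following patterns in $J$. The segments involved need not be adjacent. In each case we remove all other elements of $J$, rescale, and write $v$ for $w_0(v)$ and $x$ for $f_x$.

(P1) \emph{Here $uv\ne0\ne uv'$, and seven segments contain, in order, elements of directions $v,v',u,v,u,v,v'$.} The vectors are $v$, $v'$, $x_1$, $v+x_1$, $x_2$, $v+x_1+x_2$ and $v'+x_1+x_2$. Contracting $v'$ gives $M(K_4)$.

(P2) \emph{Here $uv=0\ne uv'$, and $4n$ segments alternately contain an adjacent row and column of directions $u,v$, and a column of direction $v'$.} The pairs are $x_j$ and $y_j=v+d_jx_j$, with $d_j\ne0$. Keep $n$ pairs whose $d_j$ have the same sign, together with the column following each, and renumber. Contracting the $y_j$ turns those columns into $v'-(uv')(d_1^{-1}+\cdots+d_j^{-1})v$ for $1\le j\le n$. They form $U_{2,n}$.

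(P3) \emph{Here $uv=uv'=0$, and each of $n$ segments contains a row $x$ with $u_x\in\mathbb{R}u$ that is adjacent to columns of directions $v$ and $v'$.} The triples are $x_j$, $y_j=x_j+\alpha_jv$ and $y_j'=x_j+\beta_jv'$. Contracting $y_j$ turns $y_j'$ into $\beta_jv'-\alpha_jv$. As there is no $U_{2,n}$ minor, two of these vectors are parallel, say for $j=1,2$. Contract just $y_2$ and $x_3$. Then $x_1,y_1,y_1',y_2',y_3,y_3'$ form $M(K_4)$.

\emph{Most segments are pure.} Call a segment \emph{pure} if in each component of its graph the $u_x$ have at most one direction, and so do the $v_y$. Suppose a component has two columns with independent vectors $v_y,v_{y'}$, and take a shortest path joining such a pair. It is induced. Its inner columns have zero vectors, since a nonzero one would be independent of $v_y$ or of $v_{y'}$. Shortening leaves one row $x$ adjacent to both $y$ and $y'$.

If this can be done in $4n(n^k+1)^3$ segments, do it in all of them. Then $4n$ of them give the same triple $(u_x,v_y,v_{y'})$ up to scaling, where $u_x$ may be zero. This yields (P1), (P2) or (P3), according as two, one or none of $u_xv_y$ and $u_xv_{y'}$ are nonzero. Together with the transposed argument, this bounds the number of impure segments. So the original chain has a long run of pure segments.

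\emph{Blocks.} The \emph{type} of a component in a pure segment is its pair $(u,v)$ of directions, with $0$ for a missing direction. There are at most $c$ types. Cut a run of $t^c$ pure segments into $t$ equal blocks. If some block misses a type that occurs in the run, pass to that block and repeat. The number of types drops each time. So we reach a run of $t$ blocks in which every type that occurs does so in every block.

\emph{Strands.} Call occurring directions $u,v$ \emph{partners} if $uv\ne0$. By (P1) and its transpose, a direction has at most one partner. Suppose a type $(u,v)$ occurs with $u,v\ne0$ and $uv=0$. In a component of this type, take a shortest path from a row with $u_x\ne0$ to a column with $v_y\ne0$. Its inner elements have zero vectors, so shortening gives an adjacent pair of directions $u,v$. By (P2) and its transpose, neither $u$ nor $v$ has a partner.

For each pair $u,v$ of partners, form a strand from the components of types $(u,v)$, $(u,0)$ and $(0,v)$. For each remaining type, form a strand from the components of that type. If a row $x$ and a column $y$ lie in different strands, then $u_xv_y=0$ by the last paragraph, and so $A_{xy}=0$. By (\ref{eq:lambda}), a strand $Q$ has
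\[
\lambda(Q)\le\dim\spn{u_x:x\in Q}+\dim\spn{v_y:y\in Q},
\]
and both terms are at most 1. But $Q$ meets every block and avoids $E_0$, so $\lambda(Q)\ge2$. Both terms therefore equal 1, and a)--c) follow.
\end{proof}
\end{lemma}

By (\ref{eq:lambda}) and (\ref{eq:form}), the part of a strand in any run of consecutive segments has $\lambda\le2$.

\subsection{Proof of Lemma \ref{lem:split}}\label{App:split}
We use the grid theorem of Geelen, Gerards and Whittle \cite{GGW}: for all $n$ and $g$, a matroid of sufficiently large branch-width has a minor isomorphic to $U_{2,n}$, $U_{n-2,n}$ or the cycle matroid of the $g\times g$ grid. The $3\times3$ grid has a $K_4$ minor. So there is a constant $w$, and a cubic tree with leaf set $E$, each edge of which separates off a set with $\lambda\le w$.

Root this tree at an edge, and repeatedly descend to a child containing at least half of the remaining elements of $S$. Record the sets at which the number of these elements drops. If $S$ is large, we get a long chain of sets with $\lambda\le w$ whose successive differences all meet $S$.

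For any $m$, a long enough chain of this kind yields a linked chain of length $m$ and order at most $w$ whose successive differences meet $S$. To see this, divide the chain into disjoint groups of $m+1$ consecutive members. If no group is linked of order $w$, each group has a set with $\lambda<w$ between its ends. These sets form a chain of the same kind with $w-1$ in place of $w$. Since $\lambda\ge0$, this can happen at most $w$ times.

Apply Lemma~\ref{lem:strands} with an even $t\ge\max\{4n,\,2s(n^w+1)^2\}$. Each block meets $S$. So the part $Q$ of some strand in the first $t/2$ blocks contains at least $s$ elements of $S$, and $\lambda(Q)\le2$. The other blocks contain at least $s$ elements of $S-Q$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:control}}\label{App:control}
By 3-connectivity the chain is linked of order 2. Apply Lemma~\ref{lem:strands} with $t=4n+6$, and merge the blocks in pairs. There are now $2n+3$ blocks, each containing at least four elements of every strand. Call an index $i$ \emph{central} if $X_i$ contains the first $2n$ blocks and avoids the last. At least three consecutive indices are central. We show that $X_i$ is flexible for central $i$, and that $X_{i+1}$ controls $X_i$ when both indices are central.

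Pick a strand $Q$. In the coordinates chosen below, with unit vectors $e_1,e_2$, put $a_j=w_j(e_1)$, $b_j=w_j(e_2)$ and $W_j=W_{X_j}$. The space $V=W_0\oplus\spn{R\cap J}$ contains all $W_j$ and all $f_e$ with $e\in J$. We define a linear map $N:V\to V$.

\emph{Case 1: $u_Qv_Q\ne0$.} Choose coordinates and scalings with $v_Q=e_1$ and $u_Q=(1,0)$. Every other strand has directions $e_2$ and $(0,1)$. By (\ref{eq:column}), the space $V_Q=\spn{a_0}\oplus\spn{R\cap Q}$ contains $Q$ and all $a_j$. Its complement $\spn{b_0}\oplus\spn{R\cap(J-Q)}$ contains $J-Q$ and all $b_j$. Let $N$ be the projection onto $V_Q$ along this complement.

\emph{Case 2: $u_Qv_Q=0$.} Choose $v_Q=e_1$ and $u_Q=(0,1)$. By Lemma~\ref{lem:strands}c), all strands have these directions, and we replace $Q$ by $J$. Now $a_j=a_0$ for all $j$. The hyperplane $V_Q=\spn{a_0}\oplus\spn{R\cap J}$ contains $J$ and all $b_j-b_0$. Let $N$ vanish on $V_Q$ and send $b_0$ to $a_0$.

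In both cases each $f_e$ with $e\in J$ is an eigenvector of $N$, and $NW_j=\spn{a_j}$. The $N$-invariant points of $W_j$ are $\spn{a_j}$ and, in Case 1 only, $\spn{b_j}$.

Suppose $X_l-X_j$ contains a block. Put $P=Q\cap(X_l-X_j)$ and $g(P)=\sum_{x\in R\cap P}\mu_xf_x\ne0$. Thus $g(P)$ is $a_l-a_j$ in Case 1 and $b_l-b_j$ in Case 2. We have
\begin{equation}\label{eq:petal}
\spn{P}=\spn{a_j}\oplus\spn{R\cap P},\qquad W_P\subseteq\spn{a_j,g(P)}.
\end{equation}
The equality follows from (\ref{eq:column}) and Lemma~\ref{lem:strands}b). The inclusion holds because, for $e\notin P$, the coordinates of $f_e$ on $R\cap P$ form a multiple of $(\mu_x)$.

Fix a central index $i$.

\underline{\emph{Step 1: invariant points of $W_i$ are marked}}. By (\ref{eq:petal}), both $Q\cap X_i$ and $Q-X_i$ span $a_i$. They lie in $V_Q$, which does not contain $b_i$. So $\spn{a_i}$ is marked.

In Case 1, the set $X_i-Q$ spans $b_0$ and $b_i-b_0$, while $(E-X_i)-Q$ spans $b_m$ and $b_m-b_i$. So both span $b_i$. If either spanned $a_i$, then $a_i\in W_Q\subseteq\spn{a_0,g(Q)}$. This is impossible, because $Q$ has rows with $\mu_x\ne0$ both inside and outside $X_i$. So $\spn{b_i}$ is marked.

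\underline{\emph{Step 2: no other point of $W_i$ is marked}}. Suppose $C\subseteq X_i$ and $D\subseteq E-X_i$ both have trace $\spn{\phi}$, a point that is not invariant. Then $N\phi\notin\spn{C}$. Write $\phi=\sum_{e\in C}\gamma_ef_e$, and for $j\le i$ put $\phi_j=\sum_{e\in C\cap X_j}\gamma_ef_e$. Since $\phi\in\spn{D}$, we have $\phi_j\in W_j$. Also $N(\phi-\phi_j)\in\spn{C}$, so $N\phi_j\notin\spn{C}$. Therefore
\begin{equation}\label{eq:flux}
N\phi_j=\alpha_ja_j\ \text{ with }\alpha_j\ne0,\qquad a_j\notin\spn{C}.
\end{equation}

For the rest of this step, the subscripts $j=0,\dots,2n$ refer to the boundaries of the first $2n$ blocks. Let $P_j$ be the part of $Q$ in block $j$, and put
\[
L_j=\spn{a_{j-1},g(P_j)},\qquad z_j=\sum_{e\in C\cap P_j}\gamma_ef_e.
\]
In Case 1, $z_j=N(\phi_j-\phi_{j-1})=\alpha_ja_j-\alpha_{j-1}a_{j-1}$. In Case 2, $z_j=\phi_j-\phi_{j-1}$ is killed by $N$, so all $\alpha_j$ are equal and $z_j\in\alpha_0g(P_j)+\spn{a_0}$. In both cases $a_{j-1},z_j$ is a basis of $L_j$, and $a_0,z_1,\dots,z_{2n}$ is a basis of $L=\sum L_j$.

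Let $P=\bigcup P_j$, $z=\sum z_j$ and $O=(C\cup D)-P$. The space $\spn{O}\cap\spn{P}$ contains $z$ and lies in $\spn{a_0,g(P)}$. It does not contain $a_0$, by (\ref{eq:flux}) and $\spn{C\cup D}\cap\spn{X_i}=\spn{C}$. So it equals $\spn{z}$, and the minor $(M/O)|P$ is represented in $\spn{P}/\spn{z}$.

Next we reduce each $P_j$ to two elements. Call $I\subseteq P_j$ \emph{complementary} if $I$ together with $a_{j-1}$ is a basis of $\spn{P_j}$. Such a set spans exactly one point of $L_j$, which differs from $\spn{a_{j-1}}$. By (\ref{eq:flux}), a basis of $C\cap P_j$ extends to a complementary set $I$, and its point is $\spn{z_j}$.

In Case 1, choose $e\in I$ with $z_j\notin\spn{I-e}$, and $e'\in P_j$ outside $\spn{I}$.

In Case 2, some complementary set has a point other than $\spn{z_j}$. To see this, consider the matroid of the vectors of $P_j$ together with $a_0$ and $z_j$. If $a_0$ and $z_j$ were in different components, (\ref{eq:petal}) would split $P_j$ into two sets with $\lambda\le1$. Then 3-connectivity would give $|P_j|\le2$, which is false. So some circuit contains both. The rest of this circuit spans a third point of $L_j$ and does not span $a_0$, so it extends to the required set. The complementary sets are the bases of a matroid, so they are connected by single exchanges. We may therefore choose $I$ with point $\spn{z_j}$ so that some complementary set $I-e+e'$ has a different point.

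In either case $\spn{P_j}=L_j\oplus\spn{I-e}$. Contracting $I-e$ turns $e$ and $e'$, up to scaling, into a basis $z_j,z_j'$ of $L_j$. In Case 2 we may take $z_j'=z_j+c_ja_0$ with $c_j\ne0$. By (\ref{eq:petal}) and a dimension count, $\spn{P}$ is the direct sum of $L$ and these $2n$ contracted subspaces. So $M$ has a minor represented by all the $z_j,z_j'$ in $L/\spn{z}$.

In Case 1, put $a_j'=\alpha_ja_j$, so that $z_j=a_j'-a_{j-1}'$ and $z=a_{2n}'-a_0'$. Contract all $z_j$ with $j\notin\{1,3,5\}$. The quotient has basis $a_2',a_4',a_6'$, and $z_2',z_4',z_6'$ become nonzero multiples of these vectors. The elements $z_1,z_3,z_5$ become their three pairwise differences. This is $M(K_4)$.

In Case 2, some $n$ of $c_1,\dots,c_{2n-1}$ have the same sign. Contract the other $n$ elements $z_j$, including $z_{2n}$. Then $z_{2n}'$ becomes a nonzero multiple of $a_0$. Together with the $n$ chosen pairs it forms $Z_n$.

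Both outcomes are excluded. So the marked points of $W_i$ are exactly the invariant ones. Hence $X_i$ is flexible, and its standard subspaces are exactly the $N$-invariant subspaces of $W_i$.

\underline{\emph{Step 3: control}}. Let $i$ and $i+1$ be central. Let $D\subseteq E-X_i$, and suppose $U=\tau_{X_{i+1}}(D-X_{i+1})$ is standard. If a vector of $W_i$ is written as $d+d'$ with $d\in\spn{D\cap E_{i+1}}$ and $d'\in\spn{D-X_{i+1}}$, then $d'\in\spn{X_{i+1}}$, and so $d'\in U$. Hence
\[
\tau_{X_i}(D)=\bigl(U+\spn{D\cap E_{i+1}}\bigr)\cap W_i.
\]
All three spaces on the right are $N$-invariant, so $\tau_{X_i}(D)$ is standard. Thus $X_{i+1}$ controls $X_i$. \hfill$\blacksquare$

\end{document}
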